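# Beyond Elementary Iterated Revision: A Classification from the Levi Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandler and Booth showed that natural, restrained and lexicographic revision are the only Darwiche–Pearl operators that are independent of irrelevant alternatives with respect to both the input and the prior. For these three operators, and under standard contraction postulates, they also proved that the iterated Levi Identity holds exactly when contraction by $\neg A$ is a mild revision by $A$. We strengthen both results, over finite languages with $n\geq4$ worlds, keeping the Darwiche–Pearl postulates and independence with respect to the input. First, we replace independence with respect to the prior by a small fragment of it, the Levi Identity for natural contraction, and classify all the resulting operators without assuming neutrality. Second, we give necessary and sufficient conditions for Chandler and Booth's equivalence to hold, and solve them explicitly in two cases. We list all the admissible solutions, of which exactly $2n$ are neutral. We also list all the language-independent solutions, which comprise natural revision and four infinite families. Exactly three solutions are both admissible and language-independent. Finally, we determine which solutions can be recovered from a contraction by rational closure. Restrained revision can, while lexicographic revision cannot be recovered by any closure operator satisfying Inclusion.

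## 1 Introduction

The postulates of Darwiche and Pearl [10] leave an agent a great deal of freedom in revising her beliefs repeatedly. A standing problem is to understand what remains of this freedom once revisions by different inputs, or from different states, are required to fit together.

Chandler and Booth [7] obtained two results on this problem. The first characterises natural, restrained and lexicographic revision, which they call the *elementary* operators. It adds to the Darwiche–Pearl postulates a neutrality principle and two principles of Independence of Irrelevant Alternatives, one for the input and one for the prior. The second concerns the iterated Levi Identity of Nayak *et al* [15]. It says that, for an elementary operator, this identity holds just in case contraction by $\neg A$ goes part of the way towards revision by $A$.

Their later article [8] obtains the same three operators from the Darwiche–Pearl postulates and independence alone, and Kern-Isberner *et al* [11] have reinterpreted the independence principle for ranking functions. But both characterisations require full independence with respect to the prior, which is a strong assumption. The question of how far the second result extends beyond the elementary operators was raised in [7], in particular for the proper ordinal interval (POI) operators of [3].

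We address the two matters together. Section 2 fixes the framework. In Section 3, we retain prior independence only between a state and its natural contraction, where it becomes an instance of the Levi Identity. We classify all the Darwiche–Pearl operators that satisfy this instance and input independence (Theorem 1). The characterisation of the elementary operators follows as a special case. Section 4.1 finds the exact range of validity of the second result. Sections 4.2 and 4.3 turn this into explicit lists for input-independent operators that are, respectively, admissible and language-independent. Section 4.4 takes up a question of [7] about closure operators, and Section 5 notes what remains open.

All proofs are collected in the appendix.

## 2 Preliminaries

We work in a finitely generated propositional language whose set of worlds $W$ has $n\geq4$ elements. Operators are insensitive to syntax, so we identify a sentence $A$ with its set of models and $\neg A$ with the complement. Inputs $A$ are consistent.

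Each belief state $\Psi$ carries a total preorder (TPO) $\preccurlyeq_\Psi$ on $W$, in which lower worlds are more plausible. As in [7], every TPO is carried by some state. We write a TPO as the sequence of its equivalence classes, or *levels*, starting with the *bottom* level $\min(\preccurlyeq,W)$. Juxtaposition denotes concatenation of such sequences. The *sign* $s_\preccurlyeq(x,y)$ is $1$, $0$ or $-1$ according as $x\prec y$, $x\sim y$ or $y\prec x$. Two TPOs *agree* on $\{x,y\}$ if they give $(x,y)$ the same sign.

### 2.1 Single-step change

Throughout, revision $*$ and contraction $\div$ obey the AGM postulates [1] and the Harper Identity. In terms of TPOs:

$$\min(\preccurlyeq_{\Psi*A},W)=\min(\preccurlyeq_\Psi,A),$$

$$\min(\preccurlyeq_{\Psi\div\neg A},W)=\min(\preccurlyeq_\Psi,W)\cup\min(\preccurlyeq_\Psi,A).$$

An $A$-world outside $\min(\preccurlyeq_\Psi,A)$ is called *non-minimal*. The conditional belief set $[\Psi]_c$ consists of the beliefs of $\Psi$ and the conditionals $A\Rightarrow B$ with $\min(\preccurlyeq_\Psi,A)\subseteq B$.

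### 2.2 Iterated change

Write $\preccurlyeq\ \sqsubseteq_A\ \preccurlyeq'$ if the two TPOs agree within $A$ and within $\neg A$, and $s_\preccurlyeq(x,y)\leq s_{\preccurlyeq'}(x,y)$ for all $x\in A$ and $y\notin A$. The four postulates of Darwiche and Pearl, the four of Chopra *et al* [9], and the four "mild revision" postulates of [7] then read, respectively:

- **(DP)** $\preccurlyeq_\Psi\ \sqsubseteq_A\ \preccurlyeq_{\Psi*A}$
- **(Con)** $\preccurlyeq_\Psi\ \sqsubseteq_A\ \preccurlyeq_{\Psi\div\neg A}$
- **(Mild)** $\preccurlyeq_{\Psi\div\neg A}\ \sqsubseteq_A\ \preccurlyeq_{\Psi*A}$

An operator satisfying (DP) is *admissible* [4] if $x\in A$, $y\notin A$ and $x\sim_\Psi y$ imply $x\prec_{\Psi*A}y$.

Each elementary operator makes $\min(\preccurlyeq_\Psi,A)$ the new bottom level. *Natural* revision $*_{\mathrm N}$ [6] changes nothing else. *Restrained* revision [4] also breaks ties in favour of $A$. *Lexicographic* revision [16] puts all of $A$ below all of $\neg A$, preserving the order within each. The *natural contraction* of a TPO by $\neg A$ moves the minimal $A$-worlds into the existing bottom level and changes nothing else (see [2]).

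Let $\preccurlyeq^A$ be the TPO that ranks $A$ below $\neg A$ and draws no other distinction. We use the following principles from [7]. The last is the form given there to the New Levi Identity of [15].

- **(IIAI)** If $x,y\notin\min(\preccurlyeq_\Psi,A)\cup\min(\preccurlyeq_\Psi,B)$ and $\preccurlyeq^A,\preccurlyeq^B$ agree on $\{x,y\}$, then so do $\preccurlyeq_{\Psi*A},\preccurlyeq_{\Psi*B}$.
- **(IIAP)** If $x,y\notin\min(\preccurlyeq_\Psi,A)\cup\min(\preccurlyeq_\Theta,A)$ and $\preccurlyeq_\Psi,\preccurlyeq_\Theta$ agree on $\{x,y\}$, then so do $\preccurlyeq_{\Psi*A},\preccurlyeq_{\Theta*A}$.
- **(Neut)** A permutation of $W$ that maps $A$ onto itself and $\preccurlyeq_\Psi$ to $\preccurlyeq_\Theta$ also maps $\preccurlyeq_{\Psi*A}$ to $\preccurlyeq_{\Theta*A}$.
- **(Red)** If $\preccurlyeq_\Psi\,=\,\preccurlyeq_\Theta$, then $\preccurlyeq_{\Psi*A}\,=\,\preccurlyeq_{\Theta*A}$.
- **(NLI)** $\preccurlyeq_{\Psi*A}\,=\,\preccurlyeq_{(\Psi\div\neg A)*A}$.

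The two results that we strengthen are these.

**Theorem A** ([7, Theorem 1]). *The operators satisfying (DP), (IIAI), (IIAP) and (Neut) are natural, restrained and lexicographic revision.*

**Theorem B** ([7, Theorem 2]). *For elementary $*$ and any $\div$ satisfying (Con), (NLI) is equivalent to (Mild).*

## 3 Graded revision operators

In place of (IIAP), we ask only that the Levi Identity hold for natural contraction:

- **(NLI$_{\mathrm N}$)** If $\preccurlyeq_\Theta$ is the natural contraction of $\preccurlyeq_\Psi$ by $\neg A$, then $\preccurlyeq_{\Theta*A}\,=\,\preccurlyeq_{\Psi*A}$.

For a given input, (IIAP) compares a prior TPO with all the others. This principle compares it with just one.

**Proposition 1.** *(IIAP) entails (NLI$_{\mathrm N}$), which entails (Red).*

When (Red) holds, we write $\preccurlyeq*A$ for the posterior TPO, and we identify operators that act alike on TPOs.

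It turns out that, given (IIAI), the new principle makes the treatment of a non-minimal $A$-world almost independent of the order beneath it. What matters is the part of the prior that starts at its own level.

**Definition 1.** A *tail* $\tau$ is a nonempty sequence of disjoint nonempty sets of worlds that do not cover $W$. Its *base* $D$ is the set of uncovered worlds, and $F$ denotes its first level. A *grading* assigns to each tail the following *labels*:

- $t_\tau(x,y)\in\{0,1\}$, for distinct $x,y\in F$;
- $m_\tau(y),\,b_\tau(y)\in\{-1,0,1\}$, for $y\in D$, provided that $|D|\geq2$.

The letters stand for "tied", "middle" and "bottom". For a world $x$ outside the bottom level of a TPO, the *tail of $x$* is the sequence of levels from that of $x$ upwards.

**Definition 2.** The relation *induced* by a grading from $\preccurlyeq$ and $A$ has $\min(\preccurlyeq,A)$ as its bottom level, and agrees with $\preccurlyeq$ within $A$ and within $\neg A$. If $x$ is a non-minimal $A$-world with tail $\tau$, and $y\notin A$, it gives $(x,y)$ the sign

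$$\begin{cases}1&\text{if }x\prec y,\\ t_\tau(x,y)&\text{if }x\sim y,\\ m_\tau(y)&\text{if }y\prec x\text{ and }y\notin\min(\preccurlyeq,W),\\ b_\tau(y)&\text{if }y\in\min(\preccurlyeq,W).\end{cases}$$

In the last two cases the base contains both $y$ and a minimal $A$-world, so the label exists.

**Definition 3.** A grading is *coherent* if every tail $\tau$ satisfies the following conditions, where requirements on labels that do not exist are vacuous.

- **(Coh1)** If $|F|\geq3$, then $t_\tau$ is constant. If $|D|\geq3$, then $m_\tau$ and $b_\tau$ are constant, $m_\tau\neq0$, and $b_\tau\leq m_\tau$.
- **(Coh2)** If some $m_\tau(y)$ or $b_\tau(y)$ is nonnegative, then $t_\tau\equiv1$.
- **(Coh3)** Let $|D|\geq3$ and $\varnothing\neq Y\subsetneq D$. If $m_\tau=1$, then $t_{Y\tau}\equiv1$ and $m_{Y\tau}\equiv1$. If $b_\tau\geq0$, then $b_{Y\tau}\equiv1$.

An operator is *graded* if some coherent grading induces $\preccurlyeq_{\Psi*A}$ from $\preccurlyeq_\Psi$ and $A$, for all $\Psi$ and $A$.

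Our main result is:

**Theorem 1.** *A revision operator satisfies (DP), (IIAI) and (NLI$_{\mathrm N}$) iff it is graded. Its grading is unique, and every coherent grading defines such an operator.*

When $F$ and $D$ each have at least three elements, (Coh1) and (Coh2) leave just five possibilities for a tail. We call these *grades*.

| Grade | $(t,m,b)$ | Effect on a non-minimal $A$-world |
|---|---|---|
| $\mathsf N$ | $(0,-1,-1)$ | It stays where it is. |
| $\mathsf R$ | $(1,-1,-1)$ | It passes the $\neg A$-worlds of its own level. |
| $\mathsf G$ | $(1,1,-1)$ | It passes all $\neg A$-worlds outside the prior bottom level. |
| $\mathsf E$ | $(1,1,0)$ | As for $\mathsf G$, and it draws level with the remaining $\neg A$-worlds. |
| $\mathsf L$ | $(1,1,1)$ | It passes all $\neg A$-worlds. |

The constant gradings $\mathsf N$, $\mathsf R$ and $\mathsf L$ give the elementary operators. The constant grading $\mathsf E$ violates (Coh3). The constant grading $\mathsf G$ is coherent, and we call its operator *guarded revision*. Its posterior lists, in order:

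1. the minimal $A$-worlds;
2. the $\neg A$-worlds of the prior bottom level;
3. the other $A$-worlds, in their prior order;
4. the other $\neg A$-worlds, in their prior order.

This amounts to priority contraction [15] by $\neg A$ followed by natural revision by $A$. The idea of following a contraction by a natural revision appears in [13] and [7].

Theorem A, in the neutrality-free form for which credit is due to [8], is now a special case:

**Corollary 1.** *The operators satisfying (DP), (IIAI) and (IIAP) are natural, restrained and lexicographic revision.*

## 4 Extending the Levi Identity

### 4.1 The scope of the equivalence

We give a name to the conclusion of Theorem B.

**Definition 4.** An operator $*$ satisfying (DP) is *Levi-stable* if, for every $\div$ satisfying (Con), (NLI) holds iff (Mild) does.

Given (DP) and (Con), (Mild) is equivalent to the two Pareto constraints that [2] imposes on the iterated Harper Identity [7, Theorem 3]. So the Levi-stable operators are also exactly those for which these constraints are equivalent to (NLI).

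Levi-stability can be tested on very small changes to the prior. Suppose that the bottom level of $\preccurlyeq$ meets $A$, and let $X\subseteq A$ and $Y\subseteq\neg A$ be nonempty and disjoint from that level. An *$A$-step* either *splits* a level $X\cup Y$ into $XY$, or *merges* two consecutive levels $YX$ into $X\cup Y$. Moves of this kind are familiar from improvement operators [12].

**Proposition 2.** *An operator satisfying (DP) is Levi-stable iff it satisfies (NLI$_{\mathrm N}$) and:*

- **(Step)** *If an $A$-step takes $\preccurlyeq$ to $\preccurlyeq'$, and $\preccurlyeq'\ \sqsubseteq_A\ \preccurlyeq*A$, then $\preccurlyeq'*A\,=\,\preccurlyeq*A$.*

No independence principle is assumed here. Chandler and Booth ask whether their results carry over to operators that violate (Red). By Propositions 1 and 2, Theorem B carries over to no such operator satisfying (DP), although (NLI) may still hold for particular contractions.

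Under (IIAI), the criterion becomes a set of equations between labels. Below, $X$ and $Y$ are disjoint nonempty sets, $\sigma$ is a possibly empty sequence of sets, and $\rho$ is a nonempty one. The conditions apply whenever the sequences mentioned are tails.

**Theorem 2.** *An operator satisfying (DP) and (IIAI) is Levi-stable iff it is graded and its grading satisfies the following.*

**(Split)** *If $t_{(X\cup Y)\sigma}(x,y)=1$ for all $x\in X$ and $y\in Y$, then*

- *$(X\cup Y)\sigma$ and $XY\sigma$ have the same $m$- and $b$-labels;*
- *$\rho(X\cup Y)\sigma$ and $\rho XY\sigma$ have the same labels.*

**(Merge)** *If $YX\sigma$ is a tail and $m_{X\sigma}(y)\geq0$ for all $y\in Y$, then*

- *$t_{(X\cup Y)\sigma}(x,y)=m_{X\sigma}(y)$ for all $x\in X$ and $y\in Y$;*
- *the $m$- and $b$-labels of $(X\cup Y)\sigma$ are restrictions of those of $X\sigma$;*
- *$\rho YX\sigma$ and $\rho(X\cup Y)\sigma$ have the same labels.*

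We now solve these equations in two cases.

### 4.2 Admissible operators

Call a set of worlds *large* if it is a proper subset of $W$ with at least three elements.

**Theorem 3.** *An admissible operator satisfying (IIAI) is Levi-stable iff it is induced by a grading of the following form. Choose families $\mathcal G$ and $\mathcal L$ of large sets, each closed under large subsets, such that no member of $\mathcal G$ shares two worlds with a member of $\mathcal L$. Put $t\equiv1$. For a tail with base $D$, where $|D|\geq2$, and for $y\in D$, let $(m(y),b(y))$ be:*

1. *$(1,-1)$, if $D$ is contained in a member of $\mathcal G$;*
2. *$(1,1)$, if $D$ is contained in a member of $\mathcal L$;*
3. *$(-1,-1)$, if $D$ is any other large set;*
4. *an arbitrary element of $\{-1,1\}\times\{-1,0,1\}$ depending only on $(D,y)$, if $D$ is any other two-element set.*

*Every such choice defines an operator of this kind. Exactly $2n$ of these operators satisfy (Neut). For $n\geq8$, there are at least $2^{\binom{n}{n/2}}$ in all.*

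POI operators are admissible and satisfy the principles $(\beta1)$ and $(\beta2)$ of [3], whose conjunction is equivalent to (IIAI) given (DP) [7, Proposition 1]. So Theorem 3 settles, for every POI operator, whether Theorem B extends to it.

### 4.3 Language-independent operators

The familiar operators are defined for all languages at once, in a way that ignores the number of worlds in a level. We can make this precise as follows.

The *pattern* of $(\preccurlyeq,A)$ records, level by level, whether the level lies in $A$, lies in $\neg A$, or meets both. Its *cells* are the nonempty intersections of the levels with $A$ and with $\neg A$. A *method* assigns an operator to each finitely generated language with at least four worlds, and it has a property when all its operators do. It is *language-independent* if the posterior sign of a pair of worlds depends only on the pattern and on the positions of their cells within it.

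A sequence of grades $g_0g_1g_2\ldots$ defines a grading in every language, by giving the labels of $g_k$ to each tail that has $k$ levels above its first. We write $\mathsf N^j$ for $j$ copies of $\mathsf N$ and $\mathsf N^\omega$ for infinitely many.

**Theorem 4.** *Consider the language-independent methods satisfying (DP) and (IIAI).*

*(a) Those satisfying (NLI$_{\mathrm N}$) are exactly those given by sequences of grades such that*

$$g_k\in\{\mathsf G,\mathsf E,\mathsf L\}\ \Rightarrow\ g_{k+1}\in\{\mathsf G,\mathsf E,\mathsf L\},\qquad g_k\in\{\mathsf E,\mathsf L\}\ \Rightarrow\ g_{k+1}=\mathsf L.$$

*(b) The Levi-stable ones are exactly those given by*

$$\mathsf N^\omega,\qquad\mathsf N^j\mathsf R\mathsf N^\omega,\qquad\mathsf N^j\mathsf R^\omega,\qquad\mathsf N^j\mathsf G^\omega,\qquad\mathsf N^j\mathsf L^\omega\qquad(j\geq0).$$

*(c) The admissible Levi-stable ones are exactly restrained, guarded and lexicographic revision.*

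For example, $\mathsf N^j\mathsf L^\omega$ promotes $A$-worlds lexicographically, except that non-minimal ones in the $j$ least plausible levels stay where they are.

### 4.4 Rational closure and the New Levi Identity

Chandler and Booth also consider the proposal that $[\Psi*A]_c=\mathrm C([\Psi\div\neg A]_c\cup\{A\})$ for some closure operator $\mathrm C$. When $\mathrm C$ is rational closure [14], they show this to be equivalent to the following [7, Theorem 4]:

- **(iLIRC)** $\preccurlyeq_{\Psi*A}\,=\,\preccurlyeq_{(\Psi\div\neg A)*_{\mathrm N}A}$.

They ask whether suitable closure operators exist for restrained and lexicographic revision. Note that if $\mathrm C$ satisfies Inclusion, $\Delta\subseteq\mathrm C(\Delta)$, then the proposal requires condition (i) below.

**Theorem 5.** *For a Levi-stable operator satisfying (IIAI), the following are equivalent:*

- *(i) some contraction satisfies $[\Psi\div\neg A]_c\subseteq[\Psi*A]_c$ for all $\Psi$ and $A$;*
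- *(ii) all the $b$-labels of its grading are $-1$;*
- *(iii) some contraction satisfies (Con), (NLI) and (iLIRC).*

So no closure operator satisfying Inclusion yields lexicographic revision, whichever contraction is used. For restrained and guarded revision, rational closure itself suffices, given the right contraction. In the restrained case, this is the counterpart of priority contraction already considered in [7].

This qualifies the remark in [7, Section 4.3] that (NLI) and (iLIRC) together force natural revision. They force it only for revision by $A$ of states of the form $\Psi\div\neg A$.

## 5 Conclusions and further work

Given (DP) and (IIAI), the Levi Identity for natural contraction is enough for a complete classification of revision operators, with no need for (Neut) or the rest of (IIAP). The classification also yields the exact scope of Theorem B among these operators. In the admissible and language-independent case, exactly one non-elementary operator appears.

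Two problems remain. (1) For operators that are neither admissible nor language-independent, Theorem 2 gives an exact criterion but no explicit list. Without (IIAI), we have only the criterion of Proposition 2. (2) Levi-stability quantifies over all contractions, and this is what forces (Red). It would be useful to identify restricted classes of contractions on richer states for which an analogue of Theorem B survives.

## Appendix

### Proof of Proposition 1

A TPO and its natural contraction by $\neg A$ have the same minimal $A$-worlds and agree on every pair of other worlds. By (IIAP), their revisions by $A$ agree on those pairs. By AGM, both revisions have the minimal $A$-worlds as their bottom level. So they coincide, which gives (NLI$_{\mathrm N}$).

If $\preccurlyeq_\Psi\,=\,\preccurlyeq_{\Psi'}$, choose a state $\Theta$ carrying their common natural contraction by $\neg A$. Then (NLI$_{\mathrm N}$) gives $\preccurlyeq_{\Psi*A}\,=\,\preccurlyeq_{\Theta*A}\,=\,\preccurlyeq_{\Psi'*A}$. ∎

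### Proof of Theorem 1

We first record what transitivity requires of a posterior.

**Lemma 1.** *Consider a complete relation that has $\min(\preccurlyeq,A)$ as its bottom level and agrees with $\preccurlyeq$ within $A$ and within $\neg A$. Let $s$ be its sign function. The relation is transitive iff, for all non-minimal $x,x'\in A$ and all $y,y'\notin A$:*

- *(T1) if $x\sim x'$, then $s(x,y)=s(x',y)$;*
- *(T2) if $y\sim y'$, then $s(x,y)=s(x,y')$;*
- *(T3) if $x'\prec x$ and $s(x,y)\geq0$, then $s(x',y)=1$;*
- *(T4) if $y\prec y'$ and $s(x,y)\geq0$, then $s(x,y')=1$.*

Indeed, transitivity is automatic on triples that contain a minimal $A$-world or lie on one side of $A$. On a triple $\{x,x',y\}$, it amounts to (T1) if $x$ and $x'$ are tied, and to (T3) otherwise. On a triple $\{x,y,y'\}$, it likewise amounts to (T2) or (T4).

Now suppose that $*$ satisfies (DP), (IIAI) and (NLI$_{\mathrm N}$), and hence (Red). For a tail $\tau$ with base $D$, we use the priors

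$$P_\tau=D\,\tau,\qquad P_\tau^y=(D\setminus\{y\})\,\{y\}\,\tau\quad(y\in D,\ |D|\geq2).$$

**Lemma 2.** *The operator $*$ is induced by a unique grading.*

Fix $\preccurlyeq$ and distinct worlds $y\preccurlyeq x$ such that some world other than $y$ lies strictly below $x$. There are then inputs $A$ for which $x$ is a non-minimal $A$-world and $y\notin A$. By (IIAI), they all give $(x,y)$ the same posterior sign, which we call $h_\preccurlyeq(x,y)$. (Input-independent comparisons of this kind underlie the interval representations of [5] and [3].)

Let $\tau$ be the tail of $x$, let $z\in D\setminus\{y\}$, and take $A=\{z,x\}$. Natural contraction by $\neg A$ moves $z$ alone into the bottom level and leaves $x$ non-minimal in $A$. By (NLI$_{\mathrm N}$), this move does not change $h(x,y)$.

Make the move for each $z\in D\setminus\{y\}$ in turn. We end at $P_\tau$ if $y\sim x$ or $y$ is in the bottom level, and at $P_\tau^y$ otherwise. So, for $x\in F$, define

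$$t_\tau(x,y)=h_{P_\tau}(x,y)\quad(y\in F\setminus\{x\}),$$

$$b_\tau(y)=h_{P_\tau}(x,y),\qquad m_\tau(y)=h_{P^y_\tau}(x,y)\quad(y\in D,\ |D|\geq2).$$

Each of these can be computed with the input $W\setminus\{y\}$. For $y\in D$, this input leaves the members of $F$ tied by (DP), so $b_\tau(y)$ and $m_\tau(y)$ do not depend on $x$. By (DP) again, $t_\tau(x,y)\geq0$.

The remaining clauses of Definition 2 follow from AGM and (DP). Each label is the posterior sign of a specified pair, so the grading is unique.

**Lemma 3.** *This grading is coherent.*

We apply Lemma 1 to suitable priors and inputs.

*(Coh1).* Let $u,v,w\in F$ be distinct, and take the prior $P_\tau$. The input $D\cup\{u,v\}$ gives $t_\tau(u,w)=t_\tau(v,w)$ by (T1). The input $D\cup\{u\}$ gives $t_\tau(u,v)=t_\tau(u,w)$ by (T2). So, if $|F|\geq3$, then $t_\tau$ is constant.

Next let $|D|\geq3$. Take distinct $y,y'\in D$, put $Z=D\setminus\{y,y'\}$, and use the input $W\setminus\{y,y'\}$.

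- The prior $D\tau$ gives $b_\tau(y)=b_\tau(y')$, by (T2).
- The prior $Z\{y,y'\}\tau$ gives $m_\tau(y)=m_\tau(y')$, by (T2).
- The prior $Z\{y\}\{y'\}\tau$ shows that $m_\tau\geq0$ implies $m_\tau=1$, by (T4).
- The prior $(Z\cup\{y\})\{y'\}\tau$ shows that $b_\tau\geq0$ implies $m_\tau=1$, by (T4).

*(Coh2).* Suppose that $m_\tau(y)\geq0$ or $b_\tau(y)\geq0$, and take the prior $P_\tau^y$ or $P_\tau$ respectively. For distinct $x,y'\in F$, the input $W\setminus\{y,y'\}$ gives $t_\tau(x,y')=1$ by (T4).

*(Coh3).* Let $x\in F$ and $x'\in Y$. In each of the following cases, use the input $W\setminus\{y\}$ and (T3).

- If $m_\tau=1$ and $y\in Y\setminus\{x'\}$, the prior $P_{Y\tau}$ gives $t_{Y\tau}(x',y)=1$.
- If $m_\tau=1$, $|D\setminus Y|\geq2$ and $y\in D\setminus Y$, the prior $P^y_{Y\tau}$ gives $m_{Y\tau}(y)=1$.
- If $b_\tau\geq0$, $|D\setminus Y|\geq2$ and $y\in D\setminus Y$, the prior $P_{Y\tau}$ gives $b_{Y\tau}(y)=1$.

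It remains to prove the converse.

**Lemma 4.** *Every coherent grading induces TPOs, and the resulting operator satisfies (DP), (IIAI) and (NLI$_{\mathrm N}$).*

We check the conditions of Lemma 1, assuming that the worlds named are distinct. Let $\tau$ be the tail of $x$ and let $z$ be a minimal $A$-world. Each condition is immediate when the pair in its conclusion is already strictly ordered in favour of $A$, so we omit that case.

*(T1).* If $y\sim x$, then $|F|\geq3$ and $t_\tau$ is constant. If $y\prec x$, both signs are given by the same label.

*(T2).* If $y\sim x$, then again $|F|\geq3$. If $y\prec x$, then $D\supseteq\{z,y,y'\}$, so $m_\tau$ and $b_\tau$ are constant. Moreover, either both or neither of $y,y'$ lie in the bottom level.

*(T3).* Here $y\preccurlyeq x'\prec x$. Every tail of $\preccurlyeq$ that starts strictly above $x'$ has $z$, $x'$ and $y$ in its base. Since $s(x,y)\geq0$, (Coh1) gives $m_\tau=1$. Apply (Coh3) one level at a time, down to the level of $x'$. The tail of $x'$ then has $t\equiv1$ and $m\equiv1$. If $y$ is in the bottom level, then $b_\tau=s(x,y)\geq0$, so that tail also has $b\equiv1$. In all cases, $s(x',y)=1$.

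*(T4).* Here $y\prec y'\preccurlyeq x$. If $y'\sim x$, use (Coh2). Otherwise $D\supseteq\{z,y,y'\}$, and (Coh1) gives $m_\tau=1$. As $y'$ is not in the bottom level, $s(x,y')=1$.

So the induced relations are TPOs. AGM and (DP) are immediate from Definition 2. (IIAI) holds because the signs displayed there do not otherwise depend on $A$.

Finally, natural contraction by $\neg A$ preserves the set of minimal $A$-worlds, the order among the other worlds, the tail of every non-minimal $A$-world, and the set of $\neg A$-worlds in the bottom level. Definition 2 uses nothing else, so (NLI$_{\mathrm N}$) holds. ∎

### Proof of Corollary 1

By Proposition 1 and Theorem 1, the operator is graded. Apply (IIAP) with the input $W\setminus\{y\}$ to the priors of the forms $P_\tau$ and $P^y_\tau$. This gives functions $t$ and $f$, independent of $\tau$, such that

$$t_\tau(x,y)=t(x,y),\qquad m_\tau(y)=b_\tau(y)=f(x,y)\qquad(x\in F).$$

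Now consider tails with a single level. Those with three worlds show, by (Coh1), that $t$ is constant. The tail $\{x\}$ has a base of size $n-1\geq3$, so $f(x,y)$ is nonzero and independent of $y$. The tail $\{x,x'\}$ shows that it is independent of $x$. By (Coh2), $f=1$ implies $t=1$. So the grading is constantly $\mathsf N$, $\mathsf R$ or $\mathsf L$.

Conversely, these three gradings are coherent. They satisfy (IIAP) because their labels are constant and $m=b$. ∎

### Proof of Proposition 2

As observed in [7], (NLI) entails (Mild), by (DP) applied to the state $\Psi\div\neg A$. So Levi-stability says that (Con) and (Mild) entail (NLI).

*Left to right.* Call $\preccurlyeq'$ *intermediate* for $(\Psi,A)$ if $\preccurlyeq_\Psi\ \sqsubseteq_A\ \preccurlyeq'\ \sqsubseteq_A\ \preccurlyeq_{\Psi*A}$ and its bottom level is $\min(\preccurlyeq_\Psi,W)\cup\min(\preccurlyeq_\Psi,A)$.

The natural contraction by $\neg A$ is intermediate. Indeed, it can only raise the signs of pairs in $\min(\preccurlyeq_\Psi,A)\times\neg A$, whose posterior sign is $1$, and (DP) covers the other pairs.

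Suppose that $\preccurlyeq_\Theta$ is intermediate for $(\Psi,A)$. Define $\Psi\div\neg A=\Theta$, and let $\div$ act by natural contraction on all other arguments. This operator satisfies (Con) and (Mild), so Levi-stability gives $\preccurlyeq_{\Theta*A}\,=\,\preccurlyeq_{\Psi*A}$. Both (NLI$_{\mathrm N}$) and (Step) are instances of this conclusion.

*Right to left.* We use the following lemma.

**Lemma 5.** *Let $\preccurlyeq\ \sqsubseteq_A\ \preccurlyeq'$ be distinct TPOs with the same bottom level, which meets $A$. Then some $A$-step takes $\preccurlyeq$ to a TPO $\preccurlyeq''$ with $\preccurlyeq''\ \sqsubseteq_A\ \preccurlyeq'$.*

Write $s$ and $s'$ for the two sign functions. Choose a $\preccurlyeq$-lowest $x\in A$ such that $s(x,y_0)<s'(x,y_0)$ for some $y_0\notin A$. Then $y_0\preccurlyeq x$. Let $y$ be a $\preccurlyeq$-highest $\neg A$-world with $y\preccurlyeq x$.

We claim that $s(x,y)<s'(x,y)$. This is clear if $y_0\sim y$. If $y_0\prec y$, then $x\preccurlyeq'y_0\prec'y$, so $s'(x,y)=1>s(x,y)$. Since the bottom levels coincide, the claim implies that $y$ is not in the bottom level.

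Let $X$ consist of the $A$-worlds tied with $x$, and $Y$ of the $\neg A$-worlds tied with $y$. Both sign functions are constant on $X\times Y$. If $x\sim y$, split the level $X\cup Y$.

Suppose instead that $y\prec x$. An $A$-world $x'$ with $y\preccurlyeq x'\prec x$ would satisfy $x'\prec'x\preccurlyeq'y$, contradicting the choice of $x$. Together with the choice of $y$, this shows that $Y$ and $X$ are whole, consecutive levels. Merge them.

In either case, the signs on $X\times Y$ rise by one and no other comparison changes. This proves the lemma.

Now let $\div$ satisfy (Con) and (Mild). Put $\preccurlyeq'\,=\,\preccurlyeq_{\Psi\div\neg A}$, and let $\preccurlyeq_0$ be the natural contraction of $\preccurlyeq_\Psi$ by $\neg A$. These two TPOs have the same bottom level, so they agree on pairs containing a minimal $A$-world. On the other pairs, $\preccurlyeq_0$ agrees with $\preccurlyeq_\Psi$. Hence $\preccurlyeq_0\ \sqsubseteq_A\ \preccurlyeq'$. Also $\preccurlyeq_0*A\,=\,\preccurlyeq_{\Psi*A}$, by (NLI$_{\mathrm N}$).

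Each $A$-step increases the sum of the signs on $A\times\neg A$. So Lemma 5 gives a finite chain of $A$-steps $\preccurlyeq_0,\preccurlyeq_1,\ldots$ that ends at $\preccurlyeq'$. If $\preccurlyeq_i*A\,=\,\preccurlyeq_{\Psi*A}$, then (Mild) gives

$$\preccurlyeq_{i+1}\ \sqsubseteq_A\ \preccurlyeq'\ \sqsubseteq_A\ \preccurlyeq_i*A,$$

and (Step) gives $\preccurlyeq_{i+1}*A\,=\,\preccurlyeq_{\Psi*A}$. (NLI) follows by induction. ∎

### Proof of Theorem 2

By Proposition 2 and Theorem 1, it suffices to show that a graded operator satisfies (Step) iff its grading satisfies (Split) and (Merge).

Consider an $A$-step on $X$ and $Y$ from $\preccurlyeq$ to $\preccurlyeq'$, and let $\sigma$ be the sequence of levels above those affected. The worlds of $X$ are non-minimal, those of $Y$ lie outside the bottom level, and only the comparisons between $X$ and $Y$ change. So, by (DP), the requirement $\preccurlyeq'\ \sqsubseteq_A\ \preccurlyeq*A$ is exactly the hypothesis of (Split) or of (Merge), according to the kind of step.

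The two posteriors coincide iff they agree on each pair of a non-minimal $x\in A$ and a $y\notin A$. If $x\prec y$, both give the pair the sign $1$. Otherwise there are three cases.

1. *$x$ lies in a level of $\sigma$.* Its tail is unchanged, so the signs agree.
2. *$x\in X$.* For $y\in Y$, both signs are $1$ in a split, and they are $m_{X\sigma}(y)$ and $t_{(X\cup Y)\sigma}(x,y)$ in a merge. For lower $y$, they are the corresponding $m$- or $b$-labels of the old and new tails of $x$.
3. *$x$ lies below the affected levels.* Its old and new tails begin with the same nonempty $\rho$, and the signs are corresponding labels of these tails.

The equalities needed in cases 2 and 3 are those asserted by (Split) and (Merge). So these conditions entail (Step).

Conversely, each asserted equality arises from some step. Such an equality concerns a pair $(x,y)$, where $x$ lies in the first level of $\rho$, or in $X$ if no $\rho$ is involved. Let $\tau$ be $\rho(X\cup Y)\sigma$ for a split and $\rho YX\sigma$ for a merge, omitting $\rho$ if it is not involved.

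Take the prior $P^y_\tau$ if the equality is between $m$-labels at a world $y$ of the base of $\tau$, and $P_\tau$ otherwise. Choose $z\neq y$ in its bottom level, and put $A=\{z,x\}\cup X$. The split or merge is then an $A$-step, $x$ is non-minimal, and $y\notin A$. So (Step) yields the equality. ∎

### Proof of Theorem 3

*Necessity.* By Theorem 2, the operator is graded and satisfies (Split) and (Merge). Admissibility gives $t\equiv1$, so the hypothesis of (Split) always holds. Every tail with base $D$ arises by repeated splitting from the one-level tail $W\setminus D$. Its labels therefore depend only on $D$, and we write them as $m_D$ and $b_D$.

If $m_D(y)\geq0$, then (Merge) with $X=W\setminus D$ and $Y=\{y\}$ gives $m_D(y)=1$. So no $m$-label is $0$.

Let $D$ be large, so that $m_D$ and $b_D$ are constant. If $m_D=-1$, then $b_D=-1$ by (Coh1). If $m_D=1$, take any $D'\subsetneq D$ with $|D'|\geq2$. By (Merge) with $Y=D\setminus D'$, the labels at $D'$ are constantly $(m_D,b_D)$. By (Coh3), $b_D\geq0$ implies $b_{D'}\equiv1$. Hence $b_D\neq0$.

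Let $\mathcal G$ and $\mathcal L$ consist of the large sets with labels $(1,-1)$ and $(1,1)$ respectively. These labels pass to all subsets with at least two elements. This gives closure under large subsets, the restriction on intersections, and clauses 1–4.

*Sufficiency.* The restriction on intersections makes the grading well defined. (Coh1) and (Coh2) are immediate, and (Coh3) follows from clauses 1 and 2. Since labels depend only on the base, (Split) and the last clause of (Merge) hold.

Under the hypothesis of (Merge), the relevant $m$-labels are $1$, which gives its first clause. Its second clause is vacuous if the base of $X\sigma$ has two elements. Otherwise that base lies in $\mathcal G\cup\mathcal L$, and the clause follows from clauses 1 and 2. Theorems 1 and 2 now apply, and $t\equiv1$ gives admissibility.

*Counting.* We show that (Neut) holds iff $(m_D(y),b_D(y))$ depends only on $|D|$. The condition is clearly sufficient. So assume (Neut).

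The input $W\setminus\{y\}$ and the permutations fixing $y$ show that, for fixed $y$, the labels depend only on $|D|$. Given $y'\neq y$, choose distinct $z,x\notin\{y,y'\}$. For any size from $2$ to $n-1$, choose a set $D$ of that size containing $y$ and $z$ but not $x$. The input $\{z,x\}$ and the transposition $\pi$ of $y$ and $y'$ show that the labels at $(D,y)$ equal those at $(\pi D,y')$, as required.

There are thus two possibilities for a neutral operator:

- One family consists of all large sets of size at most $k$, for some $3\leq k\leq n-1$, and the other is empty.
- Both families are empty, and the same one of the six values is used throughout clause 4.

By the uniqueness of gradings, this makes $2(n-3)+6=2n$ operators.

For the lower bound, let $\mathcal G$ be empty, and let $\mathcal L$ consist of the large subsets of the members of an arbitrary family of $(n/2)$-element sets. For $n\geq8$, distinct families give distinct gradings. ∎

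### Proof of Theorem 4

(a) Suppose that the method satisfies (NLI$_{\mathrm N}$), so that each of its operators is graded. The labels of a tail $\tau$ can be read off as follows:

- $t_\tau(x,y)$, from the prior $P_\tau$ and the input $D\cup\{x\}$;
- $m_\tau(y)$, from the prior $P^y_\tau$ and the input $(D\setminus\{y\})\cup F$;
- $b_\tau(y)$, from the prior $P_\tau$ and the input $(D\setminus\{y\})\cup F$.

In each case, the pattern and the positions of the relevant cells depend only on the length of $\tau$. So, across all languages, each kind of label depends only on that length.

Sufficiently large languages contain tails of any given length, with bases and levels as large as we please. Hence (Coh1) and (Coh2) make each triple of labels a grade, and (Coh3) gives the two implications. Conversely, any such sequence defines a coherent grading in every language. The resulting method is language-independent by Definition 2.

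(b) Taken over all languages, (Split) says:

> (†) If $g_j\neq\mathsf N$, then $g_j$ and $g_{j+1}$ have the same $m$ and $b$, and $g_k=g_{k+1}$ for all $k>j$.

This entails (Merge). Indeed, $X\sigma$ and $(X\cup Y)\sigma$ have the same length, and a grade with $m\geq0$ has $t=m=1$. This gives the first two clauses, and (†) gives the third.

Suppose that the sequence is not $\mathsf N^\omega$, and let $g_j$ be its first term other than $\mathsf N$. By (†), the later terms all equal one grade, which has the same $m$ and $b$ as $g_j$. If $g_j=\mathsf R$, that grade is $\mathsf N$ or $\mathsf R$. Otherwise it is $g_j$ itself, and (a) excludes $\mathsf E$. This gives the list. Conversely, every listed sequence satisfies (†) and the conditions of (a), so Theorem 2 applies.

(c) Admissibility says that $\mathsf N$ does not occur. This leaves $\mathsf R^\omega$, $\mathsf G^\omega$ and $\mathsf L^\omega$. ∎

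### Proof of Theorem 5

*From (i) to (ii).* Given a label $b_\tau(y)$, take $\preccurlyeq_\Psi\,=P_\tau$, $A=W\setminus\{y\}$ and $x\in F$. The bottom level of $\preccurlyeq_{\Psi\div\neg A}$ is $D$, which contains $y$ but not $x$. So the conditional $\{x,y\}\Rightarrow\{y\}$ belongs to $[\Psi\div\neg A]_c$, and hence to $[\Psi*A]_c$. This means that $b_\tau(y)=-1$.

*From (ii) to (iii).* Let $B=\min(\preccurlyeq_\Psi,W)\setminus A$. If $B$ is empty, put $\preccurlyeq_{\Psi\div\neg A}\,=\,\preccurlyeq_{\Psi*A}$. Otherwise, (DP) and (ii) make $B$ the second level of $\preccurlyeq_{\Psi*A}$. In that case, obtain $\preccurlyeq_{\Psi\div\neg A}$ from $\preccurlyeq_{\Psi*A}$ by uniting its first two levels.

In both cases the bottom level is as Section 2.1 requires. Natural revision by $A$ restores $\preccurlyeq_{\Psi*A}$, which gives (iLIRC).

On $A\times\neg A$, the contraction differs from the revision only on $\min(\preccurlyeq_\Psi,A)\times B$. There the prior sign is at most $0$, the sign after contraction is $0$, and the sign after revision is $1$. With (DP), this gives (Con) and (Mild). Levi-stability then gives (NLI).

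*From (iii) to (i).* The bottom level of $\preccurlyeq_{\Psi\div\neg A}$ meets $A$, so natural revision by $A$ at most splits that level. By (iLIRC), every strict comparison in $\preccurlyeq_{\Psi\div\neg A}$ therefore persists in $\preccurlyeq_{\Psi*A}$. Hence $\min(\preccurlyeq_{\Psi*A},S)\subseteq\min(\preccurlyeq_{\Psi\div\neg A},S)$ for every $S\subseteq W$, which gives (i). ∎
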